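# The Existence of Truthful Multi-Task Peer Prediction Mechanisms Is Undecidable

Claude

*Autonomous unpublished manuscript*

Minimal peer prediction mechanisms pay agents for unverifiable answers using only the answers of other agents. With one task, a constraint on beliefs admits a strictly truthful mechanism exactly when it fits inside a power diagram, and for polytopes this can be checked by linear programming. We prove that no comparable test exists once the designer may use any finite number of similar tasks. Given disjoint convex polytopes of possible posteriors, one per signal, it is undecidable whether some mechanism makes honesty the unique best response after every vector of signals. The same holds with 57 signals for finite unions of polytopes. In both cases, no computable function bounds the number of tasks needed.

For compact semialgebraic sets of belief models, which may couple the posteriors, the problem is decidable when the agent has two signals and undecidable when she has three and her peer has ten. In this last setting it remains undecidable if honesty need only weakly beat every consistent strategy and strictly beat every constant report.

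Additional Key Words and Phrases: Peer Prediction, Information Elicitation, Power Diagrams, Undecidability

## 1. INTRODUCTION

Many platforms depend on judgments that they cannot check. An online course asks students to grade essays, and a labeling service asks workers whether a chatbot's reply was helpful. Peer prediction rewards such a judgment by comparing it with the judgment of another participant. Whether this can be done truthfully depends on what the designer knows about how one participant's observation predicts another's. The basic question is therefore which states of knowledge are enough.

The classical method of Miller et al. [2005] takes the agents' beliefs to be known exactly. Frongillo and Witkowski [2017] settle the question for minimal single-task mechanisms, building on work in property elicitation [Lambert and Shoham 2009]. They describe the designer's knowledge by a *belief model constraint*, which lists the posteriors that may follow each signal. A truthful mechanism exists if and only if these sets lie in distinct cells of a power diagram.

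Multi-task mechanisms pay for a batch of similar tasks and can exploit statistics of the whole batch [Dasgupta and Ghosh 2013; Shnayder et al. 2016; Kong 2020]. Zheng et al. [2021] ask when a strictly truthful multi-task mechanism exists. They extend the power diagram characterization to mechanisms that score each report separately, and give a necessary condition for general mechanisms. More recently, Kong [2026] and Aznag et al. [2026] determine how many tasks are needed for nontrivial incentives when truthfulness must hold for all priors. Frongillo [2026] studies agents who see the whole batch before reporting. These works leave open how to tell, from a description of the designer's knowledge, whether any multi-task mechanism is truthful.

**Our Results.** We show that this question has no algorithmic answer when the number of tasks is finite but not fixed in advance.

In Section 4 we consider belief model constraints, with one peer, a common signal set, and strict incentives after every signal vector. We prove that the existence of a truthful mechanism is undecidable when each set of posteriors is a convex polytope. It is also undecidable with 57 signals when each set is a finite union of polytopes. It follows that the number of tasks needed has no computable bound. Moreover, every sound system of checkable impossibility proofs misses some impossible instance.

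In Section 5 we allow the designer to know semialgebraic relations between the posteriors. Undecidability then holds with three signals for the agent and ten for her peer, and it holds for a whole range of solution concepts. No algorithm separates the instances that have a strictly truthful mechanism from those where every weakly truthful mechanism fails to reward effort under some admissible prior. In particular, the elicitability problem of Zheng et al. is undecidable under both of their strategy classes. With two signals, we give a decidable condition for strict truthfulness.

The proofs view successive misreports as a motion of the joint distribution of reports, and make this motion simulate a Turing machine. Section 3 sets up this view with a Lyapunov argument of a standard kind [Sullivan 1976; Bernard and Suhr 2018]. Signals that the agent has not observed drive the simulation. Kong [2026] uses such unobserved signals to a different end, to show that certain information measures vanish.

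## 2. PRELIMINARIES

### 2.1. Model

On each of $T$ tasks, an agent observes a signal in $[m]$ and her peer observes a signal in $[k]$. The agent's *belief model* is $p=(p_1,\dots,p_m)$, where $p_a\in\Delta_k$ is her posterior on the peer's signal after she observes $a$. Given her signal vector $s\in[m]^T$, she believes that the peer's signals $Y_1,\dots,Y_T$ are independent, with $Y_j\sim p_{s_j}$.

*Definition 2.1.* A *belief domain* is a nonempty compact set $\mathcal P$ of belief models. It is a *belief model constraint* if $k=m$ and $\mathcal P=D_1\times\dots\times D_m$ for pairwise disjoint sets $D_a\subseteq\Delta_m$.

Polytopes given as input have rational vertices. Semialgebraic sets are given by formulas with rational coefficients.

### 2.2. Peer Prediction Mechanisms

A (minimal) *$T$-task mechanism* is a function $M:[m]^T\times[k]^T\to\mathbb R$. It specifies the agent's payment given her reports and her peer's.

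*Definition 2.2.* Mechanism $M$ is *truthful* for $\mathcal P$ if, for all $p\in\mathcal P$ and all distinct $s,x\in[m]^T$,
$$\mathbf E[M(s,Y)\mid s]>\mathbf E[M(x,Y)\mid s].$$
The domain $\mathcal P$ is *implementable* if it has a truthful $T$-task mechanism for some finite $T$.

For $T=1$ this is the notion used by Frongillo and Witkowski [2017]. We also use a much weaker one. Suppose the agent's signals are drawn independently from a *signal prior* $\pi\in\Delta_m$. A *consistent strategy* applies one randomized map from signals to reports, independently on each task.

*Definition 2.3.* Mechanism $M$ is *weakly truthful* for $\mathcal P$ if, for all $p\in\mathcal P$ and all $\pi$ of full support, no consistent strategy earns more in expectation than honesty. It *rewards effort* if, for all such $p$ and $\pi$, honesty earns strictly more than reporting one fixed signal on every task.

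A truthful mechanism has both properties.

### 2.3. Infinite Paths

An *infinite path* of a relation $R\subseteq Q\times Q$ is a sequence $z_0,z_1,\dots$ with $(z_n,z_{n+1})\in R$ for all $n$. We reduce from the following known consequence of a theorem of Hooper [1966]; see Blondel et al. [2001] and Kari [2007]. Appendix A derives the form we need.

**LEMMA 2.4.** *It is undecidable whether a nonempty finite union of polytopes $R\subseteq[0,1]^2\times[0,1]^2$ has an infinite path.*

## 3. MECHANISMS AND PERPETUAL LIES

A *table* is a joint distribution $U\in\mathbb R^{m\times k}$ of the agent's report and the peer's signal. We write $u_a$ for its rows and use the Euclidean norm. A table is *honest* if $u_a=\pi_ap_a$ for some $\pi\in\Delta_m$ and $p\in\mathcal P$.

Reporting $b$ in place of $a$ moves a multiple of $p_a$ from row $a$ to row $b$. If row $a$ is nonzero, it determines $p_a$. If it is zero, several posteriors $p_a$ may be compatible with the table, and the mechanism must guard against all of them. In effect, an empty row can take in a mixture and send out its ingredients separately.

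*Definition 3.1.* Let $U$ be the honest table of $(\pi,p)$. Let $\gamma$ be a distribution on ordered pairs $(a,b)$ with $a\ne b$, and let $\delta\ge0$ satisfy $\delta\sum_b\gamma_{ab}\le\pi_a$ for all $a$. Put
$$v=\sum_{a\neq b}\gamma_{ab}\,(e_b-e_a)\otimes p_a .$$
We call $(U,v,\delta)$ a *lie* of size $\delta$. We write $\Lambda(U)$ for the convex hull of the directions $v$ of all lies at $U$.

The lies form a compact set, on which $\delta\le1$ and $\|v\|\le\sqrt2$. The table $U+\delta v$ results from a consistent strategy that misreports with probability $\delta$. Lies preserve column sums.

*Definition 3.2.* A *perpetual lie* is a Lipschitz path $U(t)$, $t\ge0$, together with a closed unbounded set of *checkpoints* $C\ni0$, such that:

1. $U(t)$ is honest for all $t\in C$, and $U'(t)\in\Lambda(U(t))$ for almost all $t\in C$;
2. on each maximal interval $(t,t+\delta)$ outside $C$, called a *jump*, the path has a constant velocity $v$, and $(U(t),v,\delta)$ is a lie.

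The expected payment of $M$ on a table $U$ is the polynomial
$$F_M(U)=\sum_{x,y}M(x,y)\prod_{j=1}^TU(x_j,y_j).$$
If $M$ is truthful, this bounded quantity would fall at a linear rate along a perpetual lie, so there can be none. Appendix B proves this and its converse.

**LEMMA 3.3.** *A belief domain is implementable if and only if it has no perpetual lie.*

We use two standard facts freely. First, if a Lipschitz path stays in an affine subspace on some set of times, then its derivative is parallel to that subspace at almost all of those times. Second, the velocity of a perpetual lie can be decomposed into directions $(e_b-e_a)\otimes p_a$ measurably in time, by measurable selection. Statements about derivatives and rates hold almost everywhere.

## 4. BELIEF MODEL CONSTRAINTS

**THEOREM 4.1.** *It is undecidable whether a belief model constraint $(D_1,\dots,D_m)$ is implementable. This holds under either of the following restrictions:*

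*(a) every $D_a$ is a convex polytope;*

*(b) $m=57$ and every $D_a$ is a finite union of polytopes.*

**COROLLARY 4.2.** *In both classes, the least number of tasks needed by an implementable constraint is not bounded by any computable function of its description. The constraints that are not implementable cannot be enumerated by an algorithm.*

PROOF. For fixed $T$, the existence of a truthful mechanism is a first-order sentence over the reals, and so is decidable [Tarski 1951]. The implementable constraints can thus be enumerated. A computable bound on $T$, or an enumeration of the other constraints, would then decide implementability. □

The idea of the construction is as follows. The signals form three *sites*. At the start of a round, one site holds all the probability mass, and its posteriors encode a pair $(z,z')\in R$. The mass can reach the second site only through the third, which must be empty in order to separate it. The mass arrives encoding a pair $(z',z'')\in R$, and the roles rotate.

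The difficulty is that a belief model constraint imposes no relation between the posteriors of different signals. Any signal may be reported as any other, and a perpetual lie may start from any honest table. All coordination must therefore come from linear dependencies among the sets $D_a$.

### 4.1. Signals and Lanes

We start from a polytope $Q\subseteq\mathbb R^d$, pairwise disjoint faces $Q_1,\dots,Q_H$ of $Q$, and a relation $R=\bigcup_hR_h$ with $\emptyset\neq R_h\subseteq Q_h\times Q$. These come from an instance $\bigcup_hR^0_h$ of Lemma 2.4, where each $R^0_h$ is a polytope.

- For (a), let $Q=[0,1]^2\times\Delta_H$, $Q_h=[0,1]^2\times\{e_h\}$, and $R_h=\{((z,e_h),(z',\tau)):(z,z')\in R_h^0,\ \tau\in\Delta_H\}$.
- For (b), let $H=1$ and $Q=Q_1=[0,1]^2$, and let $R_1$ be the whole instance.

In both cases, $R$ has an infinite path if and only if the instance does.

Let $L=H+2$ and $(\kappa_0,\kappa_1,\kappa_2)=(1,2,3)$. Choose a prime $r$ with $3r\ge8L+1+3dL$, and $L$-element sets
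$$S_i=\{0,\kappa_i,c_{i1},\dots,c_{iH}\}\subseteq\mathbb Z_r\qquad(i\in\mathbb Z_3),$$
such that the $3L(L-1)$ nonzero differences within these sets are all distinct. For (a), take $c_{ih}=10^{3h+i}$ with $i\in\{0,1,2\}$, and take $r$ large. For (b), take $r=19$ and the sets $\{0,1,5\}$, $\{0,2,8\}$, $\{0,3,10\}$. In this case $8L+1+3dL=43\le57$.

The signals are the pairs $a=(i,j)\in\mathbb Z_3\times\mathbb Z_r$, so $m=3r$. We say that $a$ belongs to site $i$. We call the elements of $\mathbb Z_r$ *lanes*, and identify them with $0,\dots,r-1$.

The lanes of $a$ are $j+S_i$. Of these, $j$ and $j+\kappa_i$ are its *working lanes*, and $j+c_{ih}$ is its *storage lane of color $h$*. Since the differences are distinct, **two signals share at most one lane**.

Let $W$ be the vector space with a basis vector $w_{a,l}$ for each signal $a$ and each working lane $l$ of $a$. If $a$ is in site $i$, we say that $w_{a,l}$ lies in lane $l$ and has *phase* $i-1$. Each lane contains two basis vectors of each phase. Let $s_{i,l}$ be the average of the two of phase $i$ in lane $l$. The *mass* of a vector in a lane is the sum of its six coefficients there.

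For a signal $a$ in site $i$ with working lanes $l,l'$, put
$$\rho_a=s_{i+1,l}+s_{i+1,l'}-w_{a,l}-w_{a,l'} .$$
This vector has zero mass in every lane. It will be the dependency that lets $a$ turn phase $i+1$ into phase $i+2$.

**LEMMA 4.3.** *We have $\sum_b\varphi_b\rho_b=0$ if and only if all $\varphi_b$ are equal. If $\sum_b\varphi_b\rho_b$ is supported on the lanes of $a$, then it is a multiple of $\rho_a$.*

PROOF. Let $b$ be in site $i$. The coefficient of $w_{b,l}$ in the sum is the average of $\varphi$ over the two signals of site $i+1$ working on $l$, minus $\varphi_b$. Hence the sum vanishes in lane $l$ exactly when $\varphi$ takes a single value $\psi(l)$ on the six signals working on $l$. This gives the first claim.

For the second claim, $\psi$ is defined on all lanes other than those of $a$. No $S_i$ contains three consecutive residues. So cyclically consecutive lanes in the domain of $\psi$ differ by 1, 2 or 3, and are the working lanes of a common signal. Thus $\psi$ is constant. Every $b\neq a$ has a working lane in this domain, so $\varphi_b=\psi$. The sum is therefore $(\varphi_a-\psi)\rho_a$. □

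### 4.2. The Constraint

We next attach data to these vectors. For each lane $l$, let
$$\alpha_l=(-1)^l\binom{r-1}{l}(1,l,\dots,l^{L-1})\in\mathbb R^L .$$
Any $L$ of these vectors are independent, and $\sum_l\alpha_l=0$ because $L<r$. Since $\kappa_i$ generates $\mathbb Z_r$, there are rational vectors $\beta_{(i,l)}$ with $\beta_{(i,l)}-\beta_{(i,l-\kappa_i)}=\alpha_l$.

View $\mathbb R^{3d}$ as three *registers* indexed by $\mathbb Z_3$. Let $X_i(z,z')$ have $z$ in register $i$, $z'$ in register $i+1$, and $0$ in register $i+2$. In the space $W\oplus(\mathbb R^L\otimes\mathbb R^{3d})$, define the *storage vectors*
$$\sigma_{i,l}(z,z')=\big(s_{i,l},\ \alpha_l\otimes X_i(z,z')\big).$$
For $a=(i,j)$ and $z,z',z''\in Q$, write $X=X_{i+1}(z,z')$ and $X'=X_{i+2}(z',z'')$. Define the *output vectors*
$$o_{a,l}(z,z',z'')=\big(w_{a,l},\ \alpha_l\otimes X\pm2\beta_a\otimes(X'-X)\big),$$
with sign $+$ for $l=j$ and sign $-$ for $l=j+\kappa_i$. Three properties follow directly.

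- **(P1)** Summing $\sigma_{i+1,l}(z,z')-o_{a,l}(z,z',z'')$ over the two working lanes of $a$ gives $(\rho_a,0)$.
- **(P2)** The two outputs of site $i$ in lane $l$ average to $\sigma_{i+2,l}(z',z'')$.
- **(P3)** Register $i+2$ of $o_{a,l}(z,z',z'')$ is $\alpha_l\otimes z'$.

For each lane $l$ of $a$ we define a set $E_{a,l}$. For a working lane, it is $o_{a,l}(Q^3)$. For the storage lane of color $h$, it is $\sigma_{i,l}(R_h)$. Let $E_a$ be the convex hull of these sets in case (a), and their union in case (b). In both cases, an element of $E_a$ with all its mass in lane $l$ lies in $E_{a,l}$. Let $K_a$ be the convex cone generated by $E_a$.

It remains to map these sets into $\Delta_m$. Let $W_a$ be the span of the $6L$ basis vectors in the lanes of $a$. Choose a rational linear map $\Pi:W\to\mathbb R^{6L}$ that annihilates every $\rho_b$ and whose kernel on each $W_a$ is $\mathbb R\rho_a$. By Lemma 4.3, a generic map on $W/\operatorname{span}\{\rho_b\}$ has this property, so one can be found by search. Now consider the linear map
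$$(w,y)\mapsto\Big(\sum_l\operatorname{mass}_l(w)\,(1,l,\dots,l^{2L}),\ \Pi w,\ y\Big).$$
Its target has dimension $8L+1+3dL\le m$, and its first coordinate is total mass.

Follow this map by an injective rational linear map into $\mathbb R^m$. We send the first basis vector to the uniform distribution, and the others to sufficiently small vectors with coordinate sum zero. Call the composite $\Psi$, and set
$$D_a=\Psi(E_a)\subseteq\Delta_m .$$
These sets are computable and have the required form. The map $\Psi$ is injective on the span of $E_a$, because for $a$ in site $i$ the vector $\rho_a$ involves phase $i+1$ and $E_a$ does not.

**LEMMA 4.4.** *Suppose that $g\in\sum_bK_b$, that $g'\in\operatorname{span}E_a$, and that $\Psi g=\Psi g'$. Then $g$ has mass only in the lanes of $a$, and $g-g'=\varphi\,(\rho_a,0)$ for some $\varphi\ge0$.*

PROOF. Weight the mass in lane $l$ by $\prod_{l'}(l-l')^2$, where $l'$ ranges over the lanes of $a$. This linear functional factors through $\Psi$ and vanishes on $g'$, so it vanishes on $g$. The $W$-part of $g$ is nonnegative, and hence lies in $W_a$. The choice of $\Pi$ now gives $g-g'=\varphi(\rho_a,0)$. If $a$ is in site $i$, the coefficients of phase $i+1$ show that $\varphi\ge0$. □

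The sets $D_a$ are pairwise disjoint. Indeed, suppose $\Psi g=\Psi g'$ with $g\in E_b$, $g'\in E_a$ and $a\ne b$. Applying Lemma 4.4 in both directions, we see that $g$ and $g'$ lie in the single lane shared by $a$ and $b$. Since $\rho_a$ involves two lanes, $g=g'$. An output vector identifies its signal, so this is a storage vector. Then $a$ and $b$ are in the same site and store this lane with different colors. This is impossible, as the faces $Q_h$ are disjoint.

### 4.3. From Paths to Lies

**LEMMA 4.5.** *If $R$ has an infinite path, then the constraint has a perpetual lie.*

PROOF. Let $(z_n)$ be the path. Define a table $U_n$ as follows, where $i=n\bmod3$ and $(z_n,z_{n+1})\in R_h$. For each lane $l$, row $(i,l-c_{ih})$ is $\frac1r\Psi\sigma_{i,l}(z_n,z_{n+1})$. All other rows are zero. Move linearly from $U_n$ to $U_{n+1}$ during the interval $[2n,2n+2]$. Every table on the way is honest, and site $i+2$ is empty.

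The velocity is a sum of $4r$ transfers, each at rate $1/(4r)$. Each signal of site $i$ sends its posterior to the two signals of site $i+2$ that work on its lane. Each signal of site $i+2$ sends its two outputs, with parameters $(z_n,z_{n+1},z_{n+2})$, to the signals that hold those lanes in $U_{n+1}$.

By (P1), site $i+2$ stays empty. By (P2), site $i+1$ fills as required. Each transfer is a multiple of the direction of a lie, since an empty row $a$ is compatible with every posterior in $D_a$. The rates sum to one, so the velocity lies in $\Lambda(U)$. Take every time to be a checkpoint. □

### 4.4. From Lies to Paths

**LEMMA 4.6.** *If the constraint has a perpetual lie, then $R$ has an infinite path.*

PROOF. Lift each row of the perpetual lie through $\Psi$ to a Lipschitz path $\hat u_a(t)\in K_a$. Decompose the velocity into *flows* $f_{ab}(t)\in K_a$ from $a$ to $b\neq a$, of total mass one.

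Let $t^-$ be the last checkpoint up to and including $t$. If $\hat u_a(t^-)\ne0$, then each $f_{ab}(t)$ is a multiple of $\hat u_a(t^-)$. During a jump the flows are constant, and no row sends out more than it held at the start.

Lemma 4.4, applied to the total inflow of $a$, gives
$$\hat u_a'=\sum_bf_{ba}-\sum_bf_{ab}-\varphi_a\,(\rho_a,0),\qquad\varphi_a(t)\ge0. \tag{1}$$
It also shows that $f_{ab}$ lies in the single lane shared by $a$ and $b$, and is zero if they share none. We say that $a$ *fires* at rate $\varphi_a$.

Let $a$ be in site $i$. By Eq. 1, the $W$-part of its inflow in a storage lane $l$ is a multiple of $s_{i,l}$. In a working lane $l$, it is $\varphi_as_{i+1,l}$ plus a multiple of $w_{a,l}$. This last multiple is zero. Indeed, other signals can supply $w_{a,l}$ only as half of $s_{i-1,l}$, and the other half is absent from the inflow. The mass $\mu_{a,l}$ of $\hat u_a$ in a working lane $l$ therefore satisfies
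$$\mu_{a,l}'=\varphi_a-(\text{rate at which } a \text{ sends mass in lane } l). \tag{2}$$

*Step 1: every signal has $\int_0^\infty\varphi_a=\infty$.* Summing Eq. 1 over $a$ shows that $\sum_a(\int_0^t\varphi_a)\rho_a$ is bounded in $t$. By Lemma 4.3, these integrals differ by bounded amounts. So if the claim fails, they all converge. By Eq. 2, the total mass of output vectors ever sent is then finite.

Take a limit point $(\bar f_{ab})$ of the time averages of the flows. It has total mass one, consists of storage vectors, and satisfies $\sum_b\bar f_{ba}=\sum_b\bar f_{ab}$ for every $a$. Choose a signal $a$, in site $i$, that sends positive mass in some storage lane $l$, of color $h$. All of its inflow has phase $i$.

The vectors $\alpha_{l'}$ for the lanes $l'$ of $a$ are independent, so inflow equals outflow in lane $l$ alone. No other signal of site $i$ stores $l$ with color $h$. Register $i$ thus expresses a point of the face $Q_h$ as a convex combination of points of $Q\setminus Q_h$. This is a contradiction.

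*Step 2: at a checkpoint, each row has mass in at most one lane.* Suppose $\hat u_a(t_0)$ has mass in two lanes at a checkpoint $t_0$. Let $t_1\geq t_0$ be the supremum of the times up to which $a$ sends nothing. The lane masses of $a$ decrease only through outflow. So if $t_1$ is finite, both lanes have positive mass throughout $[t_0,t_1+\eta]$ for some $\eta>0$.

On this interval, every outflow is a multiple of a vector with mass in two lanes. It also lies in a single lane, so it is zero. This contradicts the choice of $t_1$. Thus $a$ never sends anything again. By Eq. 2 and Step 1 its mass is unbounded, which is impossible.

*Step 3: a signal fires only at checkpoints where its row is zero.* By Eq. 2, a jump of length $\delta$ leaves mass at least $\delta\varphi_a$ in both working lanes of $a$. So $\varphi_a=0$ on the jump, by Step 2. At a checkpoint with $\hat u_a\ne0$, some working lane has no mass and hence no outflow. The nonnegative function $\mu_{a,l}$ has derivative zero there, so $\varphi_a=0$ by Eq. 2.

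It follows that the mass of $a$ in each working lane is nonincreasing. By Step 1 it is zero at some time. After discarding an initial segment of the path, we may therefore assume that rows hold only storage vectors. Each signal $a$ then sends mass at rate exactly $\varphi_a$ in each working lane.

*Step 4: the sites take turns.* Consider the $W$-part of $\sum_{a,b}f_{ab}$. Grouped by recipient, it is a combination of the vectors $s_{i,l}$. Grouped by sender, it is such a combination plus $\sum_{a,l}\varphi_aw_{a,l}$. Hence two signals of the same site that share a working lane fire at the same rate. Since $\kappa_i$ generates $\mathbb Z_r$, all of site $i$ fires at one rate $\varphi_i$.

Let $N_{i,l}$ be the mass that site $i$ holds in lane $l$. Summing Eq. 1 gives
$$N_{i,l}'=2\varphi_{i+1}-2\varphi_{i+2}.$$
By Steps 1 and 3, site $i$ is entirely empty at some time. So $N_{i,l}=N_i$ does not depend on $l$. The point $N=(N_0,N_1,N_2)$ lies in the triangle $N\ge0$, $\sum_iN_i=1/r$, and $\varphi_i>0$ requires $N_i=0$.

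In the interior of the triangle nothing fires, so $N$ would stay there forever. Step 1 rules this out. At a vertex we have $N'=0$, so the three rates are equal and hence zero. On the open edge from vertex $i$ to vertex $i+1$, only site $i+2$ can fire, and this moves $N$ toward vertex $i+1$.

Thus $N$ travels around the boundary in one direction, and by Step 1 it does so infinitely often. For all large $n$ we obtain increasing times $t_n$ at which site $n\bmod 3$ holds all the mass, such that only site $n+2$ fires during $[t_n,t_{n+1}]$. Since $N$ is constant on jumps, we may take each $t_n$ to be a checkpoint.

*Step 5: the data form a path.* Let $i=n\bmod3$. At time $t_n$, the $r$ signals of site $i$ hold mass $1/r$ in each of $r$ lanes. By Step 2, each lane is held by exactly one signal. The row that holds lane $0$ is therefore $\frac1r\sigma_{i,0}(z_n,z_n')$ for some $(z_n,z_n')\in R$.

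During $[t_n,t_{n+1}]$, the flows consist of storage vectors and outputs of site $i+2$. By (P3), register $i+1$ of every flow in a lane $l$ has the form $\alpha_l\otimes\zeta$. Write register $i+1$ of $\hat u_a$ as $\sum_l\alpha_l\otimes\zeta_{a,l}$, summing over the lanes of $a$. These $\alpha_l$ are independent, so in this register Eq. 1 holds lane by lane.

Summing over the signals that have lane $0$, we find that $\sum_a\zeta_{a,0}$ is constant on $[t_n,t_{n+1}]$. Its values at the two ends are $z_n'/r$ and $z_{n+1}/r$. Hence $(z_n,z_{n+1})\in R$ for all large $n$. □

PROOF OF THEOREM 4.1. By Lemmas 3.3, 4.5 and 4.6, the constraint is implementable if and only if $R$ has no infinite path. Now apply Lemma 2.4. □

## 5. THREE SIGNALS AND WEAKER INCENTIVES

Definition 2.2 asks for strict incentives even after very unlikely signal vectors. One might suspect that this demand causes the undecidability. For general belief domains we now show that it does not.

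**THEOREM 5.1.** *From a relation $R$ as in Lemma 2.4, one can compute a semialgebraic belief domain $\mathcal P_R$ with $m=3$ and $k=10$ such that:*

1. *if $R$ has no infinite path, then $\mathcal P_R$ is implementable;*
2. *if $R$ has an infinite path, then no weakly truthful mechanism for $\mathcal P_R$ rewards effort, whatever its number of tasks.*

So existence is undecidable for every solution concept that is implied by truthfulness and implies both properties of Definition 2.3.

### 5.1. The Domain

View $\mathbb R^9$ as three blocks $\mathbb R^3$, indexed by $\mathbb Z_3$. Let $\iota_i(z)$ have $(1,z)$ in block $i$ and zeros elsewhere. Call a pair $(x,\xi)$ *admissible* if
$$x=(1-\lambda)\iota_i(z)+\lambda\,\iota_{i+1}(z'),\qquad\xi=\iota_{i+1}(z')-\iota_i(z)$$
for some $i\in\mathbb Z_3$, $\lambda\in[0,1]$ and $(z,z')\in R$. Thus $x$ lies on a segment that represents one step of $R$, and $\xi$ points forward along that segment.

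Let $h_i$ be the first coordinate of block $i$, and let $h=h_0+h_1+h_2$. Then $h(x)=1$, $h(\xi)=0$ and $\xi\ne0$.

Identify a large ball in $\mathbb R^9$ with a subset of the interior of $\Delta_{10}$, by an injective rational affine map. We write a row of a table as $(n,y)$, where $n$ is its mass and $y$ is its mass times its posterior. Let $\mathcal P_R$ consist of the belief models
$$p_1=A_1x,\qquad p_2=-A_2x,\qquad p_3\in\{0,\ 3(x+\xi),\ -3(x+\xi)\},$$
where $(x,\xi)$ is admissible and $A_1,A_2\in[1,2]$.

Intuitively, misreports between signals 1 and 2 pull their posteriors together. An empty third row can push them apart again, but only by moving $x$ forward.

### 5.2. Proof of Theorem 5.1

PROOF OF (2). Let $M$ be weakly truthful, and let $F=F_M$. By continuity in $\pi$, no consistent strategy increases $F$ at any honest table. Likewise, $\nabla F(U)\cdot v\le0$ for every lie $(U,v,\delta)$.

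Let $(z_n)$ be an infinite path. Let $x(\theta)$ interpolate linearly between the points $x(n)=\iota_n(z_n)$, and let $\xi$ be its derivative. Let $V(x,A)$ be the table with masses $(\frac12,\frac12,0)$ and posteriors $p_1=-p_2=Ax$.

At this table, add the directions of four lies: $1\to3$, $2\to3$, $3\to1$ with $p_3=3(x+\xi)$, and $3\to2$ with $p_3=-3(x+\xi)$. The sum leaves the masses and row 3 unchanged, and changes $y_1=-y_2$ by $(3-A)x+3\xi$. It is a positive multiple of the velocity of $V(x(\theta),A(\theta))$ when $A'=A(3-A)/3$. This differential equation takes $A$ from 1 to 2 in a fixed finite time $\tau$.

Also, $V(x,1)$ results from $V(x,2)$ by a consistent strategy. Hence, for every $n$,
$$F\big(V(x(n\tau),2)\big)\ \ge\ F\big(V(x(n\tau),1)\big)\ \ge\ F\big(V(x((n+1)\tau),2)\big).$$
Since $F$ is bounded on tables, the gap in the first inequality tends to zero. At a limit point $x^*$ of the points $x(n\tau)$, the polynomial $F$ therefore takes the same value $c$ on $V(x^*,2)$ and $V(x^*,1)$.

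Consider the honest tables with row 3 zero, $y_1=-y_2$, and posteriors $A_1x^*$ and $-A_2x^*$, where $A_1,A_2\in[1,2]$. Consistent strategies lead from $V(x^*,2)$ to each of them, and from each of them to $V(x^*,1)$. So $F=c$ on all of them. They fill a set with nonempty interior in the affine plane
$$\{u_3=0,\quad n_1+n_2=1,\quad y_1=-y_2\in\mathbb Rx^*\}.$$
As $F$ is a polynomial, it equals $c$ on the whole plane. This includes the table with $n_1=1$ and $y_1=0$.

Finally, take the belief model $(2x^*,-2x^*,0)$ with the uniform signal prior. Consistent strategies lead from $V(x^*,2)$ to its honest table, and from there to $V(x^*,4/3)$. So honesty earns $c$. Always reporting 1 produces the table with $n_1=1$ and $y_1=0$, and also earns $c$. □

PROOF OF (1). By Lemma 3.3, it suffices to extract an infinite path from a perpetual lie. Let $g(n,y)$ be the maximum of the five linear functions
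$$h(y),\qquad-h(y),\qquad n/2,\qquad2h(y)-5n/2,\qquad-2h(y)-5n/2 .$$
On every allowed posterior, one of them exceeds the others by at least $1/2$. It is the first for $p_1$, the second for $p_2$, and one of the last three for $p_3$. Put
$$\Phi=h(y_1)-h(y_2)+g(n_3,y_3).$$

Over a jump of length $\delta$, the value of $\Phi$ falls by at least $\delta/2$. To see this, evaluate each row of the final table, which is honest, by its maximizing function. Mass that kept its report does not gain value, and mass that changed its report loses at least $1/2$ per unit. In the same way, $\Phi'\le-1/2$ at checkpoints with $n_3>0$.

Let $C_0$ be the set of checkpoints with $n_3=0$. On $C_0$ the table determines $x$. Also $u_3'=0$ there, so we may compute $\Phi'$ with $n_3/2$ in place of $g$.

In the decomposition of the velocity, list the transfers out of row 3 that use a posterior $\pm3(x+\xi_j)$, and let their rates be $w_j$. Put $\varepsilon_j=1$ if the transfer sends the positive posterior to row 1 or the negative posterior to row 2. Put $\varepsilon_j=-1$ otherwise. Let $\omega=\sum_j\varepsilon_jw_j$ and $Z=y_1-y_2$. On $C_0$ we then have
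$$\Phi'\le-\tfrac12+3\omega,\qquad Z'\in\mathbb Rx+3\sum_j\varepsilon_jw_j\xi_j . \tag{3}$$
Set $\omega=0$ outside $C_0$. Since $\Phi$ is bounded,
$$\int_0^t\omega\to\infty. \tag{4}$$

For a given $x$, the vectors $(h_0,h_1,h_2)(\xi_j)$ take at most two values, and these are linearly independent. Hence
$$\omega=0\quad\text{whenever }h_0,h_1,h_2\text{ all vanish on }\textstyle\sum_j\varepsilon_jw_j\xi_j. \tag{5}$$

The vector $q=y_1+y_2+y_3$ is constant in time. Suppose $q\neq0$. Then $x=q/h(q)$ throughout $C_0$, so $Z$ and $Z'$ are multiples of $x$ there. By Eq. 3, the sum $\sum_j\varepsilon_jw_j\xi_j$ is a multiple of $x$ on which $h$ vanishes, so it is zero. Then Eq. 5 gives $\omega=0$, contradicting Eq. 4. Therefore $q=0$.

Since $\xi$ is not a multiple of $x$, it follows that $p_3=0$ at every checkpoint with $n_3>0$. So $y_3=0$ at all times. Writing $B=h(Z)$, we have $\Phi=B+n_3/2\le2$. In particular $\Phi$ is linear on jumps, and the inequality in Eq. 3 holds at almost all times.

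Outside $C_0$, only posteriors $A_1x$, $-A_2x$ and $0$ are transferred, so $B'\le0$ there. On $C_0$ we have $B\ge1$. If $B$ ever fell below 1, the path would never return to $C_0$, contradicting Eq. 4. Hence $1\le B\le\Phi\le2$ at all times.

Now $x(t)=Z/B$ is a Lipschitz path. Its derivative is zero outside $C_0$. On $C_0$, Eq. 3 gives
$$x'=\frac3\Phi\sum_j\varepsilon_jw_j\xi_j. \tag{6}$$
The point $(h_0,h_1,h_2)(x)$ lies on the boundary of a triangle. Lift its position $i+\lambda\in\mathbb R/3\mathbb Z$ to a continuous real function $\theta(t)$. Then $\theta'=3\omega/\Phi$. This follows from Eq. 6 when $\theta$ is not an integer. When $\theta$ is an integer, both sides vanish almost everywhere, by Eq. 5. Thus
$$(\theta-\ln\Phi)'\ge\frac1{2\Phi}\ge\frac14 .$$
Since $0\le\ln\Phi\le\ln2<1$, the function $\theta$ tends to infinity, and it never falls by as much as 1 below an earlier value.

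Whenever $h_i(x)>0$, block $i$ of every admissible $\xi$ is a multiple of block $i$ of $x$. By Eq. 6, the point of $[0,1]^2$ encoded in block $i$ is therefore constant on every interval where $h_i(x)>0$.

For large $n$, let $t_n$ be the first time that $\theta=n$, and write $x(t_n)=\iota_n(z_n)$. On $[t_n,t_{n+1})$ we have $n-1<\theta<n+1$, so block $n$ continues to encode $z_n$. Shortly before $t_{n+1}$, block $n+1$ encodes $z_{n+1}$. Hence $(z_n,z_{n+1})\in R$. □

### 5.3. Consequences and the Binary Case

Zheng et al. [2021] call a set of priors *elicitable* if some multi-task mechanism makes honesty a strict Bayes-Nash equilibrium under each prior in the set. They consider both consistent strategies and strategies that use a separate map on each task.

**COROLLARY 5.2.** *Under either strategy class, it is undecidable whether a semialgebraic set of priors is elicitable with finitely many tasks. This holds for three agents who report their signals and who have 3, 10 and 10 possible signals.*

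PROOF. Give the second and third agents identical signals $y$. Take the priors $\pi_ap_a(y)$, where $p\in\mathcal P_R$ and $\pi$ has full support. Paying the last two agents for agreeing with each other makes honesty strictly optimal for them. By Theorem 5.1, the first agent can be given strict incentives exactly when $R$ has no infinite path. □

For implementability, three signals is the fewest for which undecidability is possible.

**THEOREM 5.3.** *Let $m=2$, and let $P_a=\{p_a:p\in\mathcal P\}$. The belief domain $\mathcal P$ is implementable if and only if:*

1. *$P_1\cap P_2=\emptyset$; and*
2. *no $q\in\Delta_k$ lies in $\operatorname{conv}\{p_2:(q,p_2)\in\mathcal P\}$ or in $\operatorname{conv}\{p_1:(p_1,q)\in\mathcal P\}$.*

*These conditions are decidable when $\mathcal P$ is semialgebraic.*

PROOF. If $q\in P_1\cap P_2$, then jumping back and forth between the tables $(q,0)$ and $(0,q)$ is a perpetual lie. Condition (2) fails exactly when $0\in\Lambda(U)$ for an honest table $U$ with a zero row. In that case a constant path is a perpetual lie.

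Conversely, suppose that both conditions hold and that a perpetual lie exists. Let $\eta>0$ be the distance between $P_1$ and $P_2$. Let $\Phi(U)=\sum_a\|u_a\|^2/\|u_a\|_1$, where zero rows contribute zero. This function is bounded and Lipschitz on tables.

Over a jump of length $\delta$, it falls by the mean squared distance between the posterior of a signal and the new posterior of its report. This is at least $\delta\eta^2$. At checkpoints where both rows are nonzero, $\Phi'=-\|p_1-p_2\|^2\le-\eta^2$.

Column sums are conserved, so the path can visit only two tables with a zero row. It spends zero time at them, because $0\notin\Lambda(U)$ there. Hence $\Phi\to-\infty$, a contradiction.

Both conditions are first-order, by Carathéodory's theorem, and so they are decidable. □

## 6. DISCUSSION AND CONCLUSION

With a single task, power diagrams tell a designer exactly what her knowledge allows. We have shown that no decidable condition can play this role when she is free to choose the number of tasks, even if her knowledge is one convex polytope per signal. She can search for a mechanism and will find one if it exists, but in general she cannot know when to give up. Any decidable characterization must therefore restrict the problem, for example by limiting the form of the payments, the number of tasks, or the family of beliefs.

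Our results leave several cases open. The polytopes in Theorem 4.1 are not full-dimensional, and in the convex case the number of signals grows with the instance. We do not know whether the problem is decidable for convex polytopes with a fixed number of signals. The weaker incentives of Section 5 are treated only for domains that couple the posteriors. It would be interesting to know whether the same gap occurs for belief model constraints.

## A. PROOF OF LEMMA 2.4

PROOF. Hooper [1966] proves that it is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape contents, from which it never halts.

Represent the tape by two stacks whose symbols are pairs of a tape symbol and a state. Only the state at the top of the second stack is read. A step of the machine replaces the top two symbols of each stack by words that depend only on those four symbols.

Number the stack symbols $0,\dots,n-1$, and let $g_c(x)=(2c+x)/(2n)$. These maps send $[0,1]$ onto disjoint closed intervals. For a word $w$, let $g_w$ be the corresponding composition. For each rule $(w,w')\to(\hat w,\hat w')$, include in $R$ the polytope
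$$\{(g_w(x),g_{w'}(x'),g_{\hat w}(x),g_{\hat w'}(x')):x,x'\in[0,1]\}.$$

An infinite stack determines a point of $[0,1]$ by nested intervals, so an infinite run gives an infinite path. Conversely, decode $g_c(x)$ as $c$ followed by the decoding of $x$. Decode any point outside the $n$ intervals as one fixed infinite stack. Every pair in $R$ then decodes to a step of the machine, so an infinite path gives an infinite run. □

## B. PROOF OF LEMMA 3.3

The argument adapts the converse Lyapunov principle of Sullivan [1976] and Bernard and Suhr [2018, Section 1.2] to paths with jumps. Defining payments by longest chains goes back to Rochet [1987].

PROOF. Suppose $M$ is truthful, and let $(U,v,\delta)$ be a lie. If $\delta>0$, then $F_M(U+\delta v)<F_M(U)$.

Also $\nabla F_M(U)\cdot v<0$. Indeed, the derivative in direction $(e_b-e_a)\otimes p_a$ is a sum over tasks $j$. Its $j$th term is the expected gain from reporting $b$ on task $j$ alone, when $s_j=a$ and the other signals are drawn from $\pi$.

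So the continuous function $\int_0^1\nabla F_M(U+\lambda\delta v)\cdot v\,d\lambda$ is negative on the compact set of lies, and hence at most some $-c<0$. Along a perpetual lie we would have $F_M(U(t))\le F_M(U(0))-ct$ at every checkpoint. This is impossible.

For the converse, suppose that there is no perpetual lie. An *$\epsilon$-chain* is a sequence of matrices $V_0,\dots,V_N$ together with lies $(U_j,v_j,\delta_j)$, $j<N$, of positive size, such that
$$\|V_j-U_j\|<\epsilon\qquad\text{and}\qquad V_{j+1}=V_j+\delta_jv_j .$$
Its *length* is $\sum_j\delta_j$.

*For some $\epsilon$, the lengths are bounded.* Otherwise, for each $n$ take a $(1/n)$-chain of length at least $n$. Interpolate it linearly, giving step $j$ duration $\delta_j$, and let $C_n$ be the set of times at which its steps begin. By the Arzelà–Ascoli theorem we may pass to a subsequence on which the paths and the functions $\operatorname{dist}(\cdot,C_n)$ converge locally uniformly. The limits are a Lipschitz path $U$ and the distance to a closed set $C\ni0$ with gaps of length at most one. The table $U(t)$ is honest for every $t\in C$.

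Each gap of $C$ is a limit of single steps, namely those that cover its midpoint. By compactness, it is a jump.

Almost every $t\in C$ is a point of differentiability that is approached from the right by points $t'\in C$. Fix $\eta>0$. By compactness, every lie based close enough to $U(t)$ has its direction within $\eta$ of $\Lambda(U(t))$. For $t'$ close to $t$, the quotient $(U(t')-U(t))/(t'-t)$ is a limit of averages of such directions. It follows that $U'(t)\in\Lambda(U(t))$. So $U$ is a perpetual lie, a contradiction.

*A smooth potential.* Fix such an $\epsilon$. Let $G(V)$ be the supremum of the lengths of the $\epsilon$-chains that start at $V$, allowing the empty chain. The function $G$ is bounded. It is lower semicontinuous, because a small translate of a chain is again a chain.

For a lie of positive size and any matrix $E$ with $\|E\|<\epsilon$, prepending a step gives $G(U+E)\ge\delta+G(U+\delta v+E)$. Convolve $G$ with a smooth density supported in the open $\epsilon$-ball. The result is a function $F$ whose gradient is Lipschitz, with some constant $B$, and which satisfies
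$$F(U+\delta v)\le F(U)-\delta\qquad\text{for every lie.} \tag{7}$$

*The mechanism.* Let $M(x,y)=F\big(\frac1T\sum_je_{x_j}\otimes e_{y_j}\big)$. Fix $p\in\mathcal P$ and $x\ne s$, and let $\delta$ be the fraction of tasks misreported. The expected empirical tables under $s$ and under $x$ are $U$ and $U+\delta v$ for some lie $(U,v,\delta)$.

Change $s$ to $x$ one task at a time. Each of these $\delta T$ changes moves the empirical table by $\sqrt2/T$. Before each change, the empirical table is at expected distance at most $1/\sqrt T$ from its mean. Expand $F$ to first order at that mean. The change in expected payment then differs from the change in $F$ of the mean by at most
$$B\frac{\sqrt2}T\Big(\frac1{\sqrt T}+\frac{\sqrt2}T\Big)+\frac{2B}{T^2}\le\frac{6B}{T^{3/2}} .$$
Summing over the changes and using Eq. 7 gives
$$\mathbf E[M(x,Y)-M(s,Y)\mid s]\le-\delta\,\big(1-6B/\sqrt T\big).$$
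So $M$ is truthful whenever $T>36B^2$. □
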